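# Transition Entropy Sets the Cost of Predicting Hidden Markov Models In-context

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a hidden Markov model (HMM) from a single observed sequence is computationally hard in general. Yet Dai et al. found that language models do it well when the entropy of the HMM is low. We prove that low transition entropy alone makes the problem tractable. Consider a stationary HMM with $M$ states, $L$ symbols and transition entropy at most $h\le1$. For $1/M\le\epsilon\le1/2$, our predictor comes within $\epsilon$ of the Bayes-optimal log loss with context length and running time

$$M^{O(1)}(L/\epsilon)^{O(d^*)},\qquad d^*=1+\frac{\log M}{\log(1+\epsilon/h)}.$$

The emissions are arbitrary, and no rank, conditioning or mixing assumption is made. The best previous bound without such assumptions was $L^{O(\log M/\epsilon)}$. Under the planted constraint satisfaction conjecture, our exponent of $L$ is optimal up to a constant factor. Over a fixed alphabet the result has a sharp threshold: excess loss $h^{1-\delta}$ is attainable in polynomial time for every fixed $\delta>0$, whereas attaining $h^{1+\delta}$ would solve noisy parity.

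## 1 Introduction

HMMs are a standard description of systems that are observed through noise. In many applications the hidden dynamics follow long, nearly predictable routines, while each individual observation says little. A forecaster must then learn the routines from the same noisy sequence that it is asked to continue.

Dai, Gao, Sattar, Dean and Sun [1] showed experimentally that pre-trained language models can do this in-context. In their experiments the remaining gap to an oracle grows with entropy. Their theorem analyzes a spectral algorithm under rank and positivity conditions. Its bound depends on singular values and the mixing rate, and entropy does not appear in it. They point to the contrast between these conditions and the behavior of language models as a gap in the theory of learning HMMs.

This paper asks whether low entropy can replace all of those conditions, and how the gap of an efficient predictor depends on it. It makes three contributions.

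1. We give a predictor whose cost is **controlled by the transition entropy**, for every stationary HMM (Theorem 1).
2. We prove a **matching conditional lower bound** on the exponent of the alphabet size, for target errors both above and below the entropy (Theorem 2).
3. We locate the **polynomial-time threshold** for fixed alphabets at the first power of the transition entropy (Theorem 3).

## 2 Setting and In-context Convergence

### 2.1 HMM Background

**Hidden Markov model:** The hidden chain $X_t$ has at most $M$ states and transition matrix $\mathbf A=(a_{xy})$. It starts from a stationary distribution $\boldsymbol\mu$, and may be periodic or reducible. Given the hidden path, the observations $O_t\in[L]$ are independent, and $O_t$ is drawn from row $X_t$ of the emission matrix $\mathbf B$.

**Entropy:** As in [1], the transition entropy is $H(\mathbf A)=-\sum_{x,y}\mu_xa_{xy}\log a_{xy}$. Logarithms are natural. Let $\mathcal H(M,L,h)$ be the class of these HMMs with $H(\mathbf A)\le h$.

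**Risk:** A randomized predictor receives $O_{1:n}$ and outputs a distribution $\hat p$. Its risk is its excess log loss,

$$\mathbb E\,\mathrm{KL}\big(\mathbb P(O_{n+1}=\cdot\mid O_{1:n})\,\big\|\,\hat p\big).$$

This also bounds the expected squared Hellinger error. A predictor *attains risk $\epsilon$ with context length $n_0$* if it reads only the last $n_0$ symbols and has risk at most $\epsilon$ for every $n\ge n_0$.

### 2.2 Low Transition Entropy Suffices

**Theorem 1.** *Let $M,L\ge2$, $0<h\le1$ and $1/M\le\epsilon\le1/2$, and put*

$$d^*=1+\frac{\log M}{\log(1+\epsilon/h)}.$$

*Given $(M,L,h,\epsilon)$, the predictor of Appendix A attains risk $\epsilon$ on $\mathcal H(M,L,h)$. Its context length and running time are at most $\big(M(L/\epsilon)^{d^*}\big)^C$, where $C$ is an absolute constant.*

Since $M$ is only an upper bound on the number of states, smaller errors are covered by replacing $M$ with $\lceil1/\epsilon\rceil$. The proof is in Appendices A–C.

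## 3 Impact of Transition Entropy on Convergence

### 3.1 Optimal Scaling

The lower bounds use two established hardness assumptions.

**Planted CSP assumption.** Fix $m\ge t\ge3$ and a $(t-1)$-wise uniform distribution $Q$ on $\{0,1\}^m$. A clause is an ordered tuple of $m$ literals on distinct, uniformly chosen variables out of $N$. In a planted clause, the truth values under a hidden assignment have law $\frac12Q+\frac12\mathrm{Unif}$. The assumption is that no polynomial-time algorithm distinguishes $N^{t/3}$ planted clauses from uniform ones with probability $2/3$, for every assignment and all large $N$. This is a weakening of the conjecture used in [3], which is based on [6].

**LPN assumption.** Let $\sigma,x\in\mathbb F_2^m$ be uniform, with $\sigma$ fixed across samples. No polynomial-time algorithm distinguishes samples $(x,\langle\sigma,x\rangle+\mathrm{Bernoulli}(1/4))$ from uniform ones with constant advantage.

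**Theorem 2.** *Under the planted CSP assumption, there is an absolute constant $c>0$ with the following property. Fix a sufficiently large $M$, $h\in[M^{-c},1]$ and $\epsilon\in[M^{-c},c]$. No predictor running in time polynomial in $L$ attains risk $\epsilon$ on $\mathcal H(M,L,h)$ with context length $L^{cd^*}$ for all large $L$.*

In this range, the optimal exponent of $L$ for efficient predictors is therefore $\Theta(d^*)$.

**Theorem 3.** *Fix $0<\delta\le1/2$.*

*(a) For $h\le1/4$, risk $h^{1-\delta}$ is attainable on $\mathcal H(M,L,h)$ with context length and time $(M/h)^{O(\log L/\delta)}$.*

*(b) Under the LPN assumption, no predictor with context length and time polynomial in $M/h$ attains risk $h^{1+\delta}$ on all the classes $\mathcal H(M,2,h)$.*

Both theorems are proved in Appendix D.

### 3.2 Comparison to Baselines

Without structural assumptions, the best previous efficient predictor is an $n$-gram model of order $\log M/\epsilon$ [3, 4]. The table compares costs for a fixed alphabet and $\epsilon\ge1/M$.

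| Target risk | $n$-gram bound [3, 4] | Theorem 1 |
|---|---|---|
| $\epsilon=h^{1-\delta}$ | $M^{O(1/h^{1-\delta})}$ | $M^{O(1/\delta)}$ |
| $\epsilon=h$ | $M^{O(1/h)}$ | $M^{O(\log(1/h))}$ |
| $\epsilon<h$ | $M^{O(1/\epsilon)}$ | $M^{O((h/\epsilon)\log(1/\epsilon))}$ |

For example, take $h=1/M$ and $\epsilon=M^{-0.99}$. The earlier bound is exponential in $M^{0.99}$, and the new one is polynomial in $M$. In the last row, the earlier bound remains better when $h\log(1/\epsilon)$ is large.

The difficulty is emission noise. Even when $H(\mathbf A)=0$, the observations can have nearly maximal entropy, so windows long enough to locate the hidden state almost never repeat. Spectral learning [1, 2] does not need repeated windows, but it needs singular values to be bounded below. Low entropy gives no such bound.

### 3.3 Why the Predictor Works

A low-entropy hidden path can be cut into long segments drawn from a small dictionary. Given a segment, its observations have a product distribution. The predictor never identifies the dictionary or the segments.

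Instead, it learns its forecasts one position at a time and adjusts them until they pass a family of calibration tests. Each test multiplies two factors. The first is a low-degree monomial in the symbols and the predictor's own forecasts. The second measures how close those forecasts are to the forecasts on another block of the context.

Suppose that the forecasts begin to fall behind on a segment of probability $\alpha$. A degree-$d$ polynomial detects this once the accumulated error reaches about $d\alpha^{-O(1/d)}$, provided that blocks from distant segments are suppressed. The second factor suppresses them if the reference block comes from the same segment and has been predicted well so far. Such a block exists by induction on the position.

This argument gives risk of order $h$ or larger. To go below $h$, we approximate the square root of each segment's likelihood ratio by a polynomial. The same tests then force the predictor to compete with the Bayesian mixture of the segments.

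## 4 Guidelines for Practitioners

**Guideline 1:** *Distinguish hidden randomness from observation noise.* Theorem 1 is uniform over emissions and mixing rates. Both affect how accurate the Bayes forecast is. Neither prevents an efficient predictor from coming within $H(\mathbf A)^{1-\delta}$ of it.

**Guideline 2:** *A plateau need not be the Bayes risk.* By Theorem 3(b), a gap can persist for every polynomial-time predictor. A flat learning curve alone does not certify that all predictable structure has been found.

## 5 Related Works

**HMM prediction.** Sharan et al. [3] bounded the error of short-memory predictors and proved worst-case lower bounds using planted linear codes. Theorem 2 adapts their construction, with the code rate chosen to fit the entropy budget. Han, Jiang and Wu [4] determined the statistical minimax risk, and gave a polynomial-time predictor with risk $O(\log M\log L/\log n)$. Theorem 3(b) is a padded form of the parity construction of Mossel and Roch [5]. Other efficient learners use full rank [2, 5], sparse well-conditioned transitions with random emissions [7], or conditional queries [8]. Recent work studies short contexts for continuous states [9] and the algorithms that language models use on HMMs [10].

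**Calibration.** Correcting a forecast until it passes tests that depend on the forecast itself is the method of multicalibration [11] and outcome indistinguishability [12]. Its martingale interpretation is close to defensive forecasting [13]. Lemma 1 is a standard argument of this kind. The new ingredients are the test family and Lemmas 3 and 4.

**Mixtures and list decoding.** The tradeoff between degree $d$ and error $\alpha^{-O(1/d)}$ is familiar from list-decodable mean estimation [14, 15]. Here it is needed in KL divergence, over arbitrary alphabets, for forecasts that depend on earlier symbols. The learners for general mixtures of product distributions in [16, 17] take time exponential in the number of components, which in our setting can be a power of $M$. We also use Tunstall-type parsing [18] and the ratio $(p+q)/2q$ from likelihood theory [19].

## 6 Discussion & Takeaways

**Transition entropy governs the computational gap:** The dependence on entropy observed in [1] has a counterpart that holds for all efficient predictors. Over a fixed alphabet, and under LPN, the worst-case gap left in polynomial time is $H(\mathbf A)$, up to an arbitrarily small change in the exponent.

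**Existing gaps:** The constants in our algorithm are large, and we do not claim that language models implement it. The lower bounds are conditional. For fixed alphabets they locate the threshold, but do not show that the exponent $1/\delta$ in Theorem 3(a) is necessary.

# Appendices

- Appendix A: The Predictor
- Appendix B: Calibration Controls Every Product Component
- Appendix C: Proof of Theorem 1
- Appendix D: Proofs of Theorems 2 and 3

## A The Predictor

**Notations:** Implicit constants are absolute. For nonnegative vectors, $\rho(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

### A.1 Parameters

It suffices to attain risk $O(\epsilon)$ for large $M$. Indeed, replacing $(M,\epsilon)$ by $(CM,\epsilon/C)$ changes $d^*$ by at most a constant factor. We may also assume $h\ge\epsilon/M$, because $d^*\le2$ at that value. Set

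$$\gamma=\min\{h,\epsilon\},\quad K=\frac\epsilon\gamma,\quad \ell=\Big\lceil\frac{\log M}\gamma\Big\rceil,\quad k=e^{h\ell},\quad \alpha=k^{-15},\quad G=\Big\lceil\frac L\gamma\Big\rceil^5,\quad\theta=\frac{L\log G}G .$$

Let $d$ be the least positive even integer with $\alpha^{-4/d}\le1+K$. For a large absolute integer $C_0$, let

$$r=C_0(1+K)d,\qquad D=720\,C_0d .$$

These definitions give

$$\ell\le M^3,\quad k\ge M,\quad L/G\le\theta\le\gamma^2,\quad \ell\gamma^2\le d,\quad r\ge4C_0\log(1/\alpha).\tag{1}$$

If $\epsilon\ge h$, then $\log k\le\log M+1$ and $K=\epsilon/h\le M$. If $\epsilon<h$, then $K=1$ and $\log k\le2(h/\epsilon)\log M$. In both cases $d=O(d^*)$ and $K^d=M^{O(1)}$.

Call a quantity *affordable* if it is at most $(L/\gamma)^{O(d)}$. Since $L/\gamma=KL/\epsilon$, affordable quantities satisfy the bound in Theorem 1. In particular, $1/\alpha$, $M$, $\ell$ and $G$ are affordable.

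### A.2 Training on Independent Blocks

Suppose first that we can sample independent blocks $o\in[L]^\ell$ from an arbitrary law $P$. We construct forecasts $\bar q_i(\cdot\mid o_{<i})$ for $i=1,\dots,\ell$, in this order. Their rounded versions are

$$q_i(a)=\frac{\lfloor G\bar q_i(a)\rfloor+1}G .$$

Thus $q_i\ge\bar q_i$, $q_i\ge1/G$ and $\sum_aq_i(a)\le1+L/G$.

The *features* at position $j$ are the indicators

$$\mathbf 1\{q_j(a)=b/G\},\qquad \mathbf 1\{o_j=a,\ q_j(a)=b/G\},\qquad a\in[L],\ b\in[G+1].$$

There are $F=2\ell L(G+1)$ features in total. Given a *reference block* $o'$, with forecasts $q'_j=q_j(\cdot\mid o'_{<j})$, define

$$U_{s,i}=\sum_{j=s}^i\frac1G\Big\lceil G\sum_a\frac{(q_j(a)-q'_j(a))^2}{q_j(a)+q'_j(a)}\Big\rceil .$$

This depends on $o$ only through $o_{<i}$. Its $j$th summand lies between $\rho(q_j,q_j')$ and $2\rho(q_j,q_j')+1/G$.

A *test* at position $i$ consists of a start $s\le i$, a multiple $u\in[0,3\ell]$ of $1/G$, and a monomial of degree at most $D$ in the features up to position $i$. For a given reference, it defines

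$$g(o_{<i},o_i)=\mathbf 1\{U_{s,i}=u\}\cdot\text{monomial}\in\{0,1\}.$$

Let $\bar{\mathbb E}_i$ denote averaging over $o_i\sim\bar q_i$ with $o_{<i}$ fixed. The test's *discrepancy* is $\Delta(g)=\mathbb E_P[g-\bar{\mathbb E}_ig]$.

There are at most $N=\ell(3\ell G+1)\binom{F+D}D$ tests per position. Put $R=(e(1+2FG/D))^{2D}$. Since $\ell/D\le\gamma^{-2}$, both $N$ and $R$ are affordable.

**Training at position $i$.** Keep the earlier forecasts fixed, and start from the uniform forecast. Repeat the following $T$ times.

1. Draw a fresh reference $o'\sim P$ and a uniformly random test. Form $g$ using the current forecast.
2. Estimate $\Delta(g)$ by its empirical mean $\hat\Delta$ on $T$ fresh blocks.
3. Replace $\bar q_i(\cdot\mid o_{<i})$ by the Euclidean projection of $\bar q_i(\cdot\mid o_{<i})+\hat\Delta\,g(o_{<i},\cdot)/L$ onto the simplex.

Keep the forecast from the start of a uniformly random round.

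Each update is stored as its test, its value $\hat\Delta$, and the numerical forecasts on its reference. Forecasts on a new block are computed by replaying the updates in order. All numbers are rational with polynomial bit length, so the total time is polynomial in $T,\ell,G,D$.

Call a reference *calibrated* if, for the final forecasts, the sum of $|\Delta(g)|$ over all positions and tests is at most $1/R$. Training *succeeds* if the uncalibrated references have $P$-probability at most $\alpha/2$.

**Lemma 1.** *For an affordable $T$, training succeeds with probability at least $1-\alpha/G$.*

*Proof.* Let $p^*=P(o_i=\cdot\mid o_{<i})$. The potential $\mathbb E_P\|\bar q_i-p^*\|_2^2$ lies in $[0,2]$. Projection is nonexpansive and $\|g(o_{<i},\cdot)\|_2^2\le L$, so an update increases the potential by at most $(\hat\Delta^2-2\hat\Delta\Delta)/L$. Given the test, this has mean at most $(1/T-\Delta^2)/L$.

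Averaging over rounds gives $\mathbb E\Delta^2\le3L/T$ for the retained forecast, a fresh reference and a random test. A fresh reference is therefore uncalibrated with probability at most $R\ell N\sqrt{3L/T}$. Choose $T$ to make this at most $\alpha^2/(2G)$, and apply Markov's inequality. ∎

**Lemma 2.** *Fix a calibrated reference and a start $s$. For $j\ge s$, let $\Psi_j=f_j(U_{s,j})\Pi_j$. Suppose that $|f_j|\le1$, and that $\Pi_j$ is a polynomial in the features up to position $j$ with degree at most $D$ and norm at most $R$. Then*

$$\sum_j\big|\mathbb E_P[\Psi_j-\bar{\mathbb E}_j\Psi_j]\big|\le1 .$$

*In particular, if $\Psi_{s-1}=1$ and $\bar{\mathbb E}_j\Psi_j\le\Psi_{j-1}$ for all $j$, then $\mathbb E_P\Psi_j\le2$.*

*Proof.* Each $\Psi_j$ is a linear combination of tests at position $j$, with coefficients of magnitude at most $R$. The last statement follows by telescoping. ∎

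The polynomials in Lemma 2 may depend on the unknown HMM. The algorithm does not need to find them.

### A.3 Using a Single Context

Choose $i$ uniformly from $[\ell]$. Treat the last $i-1$ observations as the beginning of a *target block* of length $\ell$. Divide the preceding $n_1n_2\ell$ observations into $n_1$ epochs, each consisting of $n_2$ blocks. The affordable numbers $n_1,n_2$ are chosen in Appendix C.

Whenever training asks for a sample, supply a uniformly random block from a uniformly random epoch. Finally, evaluate $q_i$ on the target block and normalize it to sum to one.

## B Calibration Controls Every Product Component

### B.1 Preliminaries

Throughout this appendix, fix forecasts from a successful training run.

A *product component* on $[s,t]$ is a law $\tilde P$ on blocks with two properties. First, $\alpha\tilde P\le P$. Second, there are fixed distributions $p_s,\dots,p_t$ such that, under $\tilde P$, the conditional law of $o_j$ given $o_{<j}$ is $p_j$ for $s\le j\le t$.

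For such a component, define

$$v_j=\rho(p_j,q_j)+\theta\le3,\qquad V_i=\sum_{j=s}^iv_j,\qquad \Lambda_i=\prod_{j=s}^i\frac{p_j(o_j)}{q_j(o_j)} .$$

For a reference $o'$, put $\tilde V_i=2U_{s,i}+2V_i(o')$. With $o'$ fixed, this is a function of $U_{s,i}$. The triangle inequality for $\sqrt\rho$ gives

$$\tilde V_j-\tilde V_{j-1}\ge v_j,\qquad \tilde V_i\le8V_i(o)+10V_i(o').\tag{2}$$

Uncalibrated references have $\tilde P$-probability at most $1/2$. Hence:

$$\text{every set of }\tilde P\text{-probability greater than }1/2\text{ contains a calibrated reference.}\tag{3}$$

The linear forms below have coefficients of magnitude at most $G$, and hence norm at most $FG$. The norm bounds required by Lemma 2 will follow from

$$\sum_{b\le D}\frac{(2FG)^b}{b!}\le\big(e(1+2FG/D)\big)^D=\sqrt R.\tag{4}$$

### B.2 Tracking a Component

**Lemma 3.** *For every product component, with $\tilde P$-probability at least $1-2\ell\alpha$, both $V_t\le r$ and $\log\Lambda_t\le r$.*

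*Proof.* Define

$$Z_j(a)=\log\frac{p_j(a)+q_j(a)}{2q_j(a)},\qquad c_j=\sum_aq_j(a)Z_j(a),\qquad S_i=\sum_{j=s}^i\big(Z_j(o_j)-c_j\big).$$

Then $-\log2\le Z_j\le\log G$, and $S_i$ is a linear form in the features.

• **One-step estimates:** Let $\phi(x)=e^x-1-x$. For $x\ge0$ we have $\phi(x)\le2(e^{x/2}-1)^2$. The number $e^{Z_j/2}$ is at least $1/\sqrt2$ and lies between $1$ and $\sqrt{p_j/q_j}$. Consequently,

$$\sum_aq_j\,\phi(|Z_j|)\le4\rho(p_j,q_j).$$

The identity $c_j=\frac12(1-\sum_aq_j)-\sum_aq_j\phi(Z_j)$ now gives $-4v_j\le c_j\le0$. Also $c_j\ge-(1+\theta)\log2\ge-1$, so $\phi(|c_j|)\le|c_j|\le4v_j$.

For $0\le\lambda\le1/2$, the power series and convexity of $\phi$ give

$$\phi(\lambda|Z_j-c_j|)\le2\lambda^2\big(\phi(|Z_j|)+\phi(|c_j|)\big).$$

Since $\bar q_j\le q_j$ and $\sum_a(q_j-\bar q_j)\le L/G$, we obtain

$$\bar{\mathbb E}_j\,\phi(\lambda|Z_j-c_j|)\le16\lambda^2v_j,\qquad|\bar{\mathbb E}_jZ_j-c_j|\le\theta.\tag{5}$$

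Under the component's own distribution,

$$\sum_ap_je^{-Z_j}\le\sum_a\sqrt{p_jq_j}\le1+\theta-v_j/2 .$$

Thus $\exp\sum_j(v_j/2-\theta-Z_j(o_j))$ is a $\tilde P$-supermartingale. Recall that $c_j\le0$ and $\ell\theta\le d$. For each $i$, outside an event of $\tilde P$-probability $\alpha$, it follows that

$$V_i\le2S_i+2d+2\log(1/\alpha).\tag{6}$$

• **A polynomial supermartingale:** Let $\Phi(y)=\sum_{b\le d,\ b\text{ even}}y^b/b!$. Every derivative of $\Phi$ is bounded in absolute value by $\Phi$. For even derivatives this is immediate. For odd derivatives it follows from the positivity of the even-degree Taylor polynomials of the exponential. Hence

$$\Phi(y+\xi)\le\Phi(y)+\Phi'(y)\xi+\Phi(y)\phi(|\xi|).$$

Take $\lambda=\frac1{24}\sqrt{d/r}$. For any calibrated reference, set

$$\Psi_j=\exp\big(-16\lambda^2\tilde V_j-\lambda\theta(j-s+1)\big)\,\Phi(\lambda S_j).$$

By (2) and (5), $\bar{\mathbb E}_j\Psi_j\le\Psi_{j-1}$. By (4), Lemma 2 applies and gives $\mathbb E_P\Psi_j\le2$. Since $\Psi_j\ge0$ and $\alpha\tilde P\le P$,

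$$\tilde P(\Psi_j>2\alpha^{-2})\le\alpha.\tag{7}$$

• **Finding the reference by induction:** We claim that

$$\tilde P(V_i\le r,\ S_i\le r/4)\ge1-2(i-s+1)\alpha .$$

This is trivial for $i=s-1$. Suppose it holds at $i-1$. By (3), there is a calibrated $o'$ with $V_{i-1}(o')\le r$, and therefore $V_i(o')\le2r$. Use this reference to define $\Psi_s,\dots,\Psi_i$.

If $V_{i-1}(o)\le r$, then (2) gives $\tilde V_i\le36r$. The exponential factor in $\Psi_i$ is then at least $e^{-2d}$. Outside the event in (7), we get

$$(\lambda S_i/d)^d\le\Phi(\lambda S_i)\le2\alpha^{-2}e^{2d}.$$

Because $d\alpha^{-4/d}\le r/C_0$, this implies

$$S_i\le48e^2\alpha^{-2/d}\sqrt{dr}\le48e^2r/\sqrt{C_0}\le r/4 .$$

Outside one further event of probability $\alpha$, (6) and (1) give $V_i\le r$. This completes the induction.

Finally, $\log(p_j/q_j)\le2Z_j$ by the arithmetic–geometric mean inequality. So $\log\Lambda_t\le2S_t\le r$ on the event just obtained. ∎

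### B.3 Approximating the Likelihood Ratio

**Lemma 4.** *Suppose $\epsilon<h$. For every product component there is a function $\Psi(o_{1:t})\ge0$ such that*

$$\mathbb E_P\Psi\le9,\qquad\tilde P(\Lambda_t>4\Psi)\le3\ell\alpha .$$

*Proof.* By Lemma 3 and (3), choose a calibrated reference with $V_t(o')\le r$. Let $\chi_j=\mathbf 1\{\tilde V_j\le18r\}$. These indicators are nonincreasing in $j$, and $\chi_j$ depends only on $o_{<j}$. By (2) and Lemma 3, $\tilde P(\chi_t=0)\le2\ell\alpha$.

Put $Y_j=\sqrt{p_j(o_j)/q_j(o_j)}-1$, so that $\sqrt{\Lambda_i}=\prod_{j=s}^i(1+Y_j)$. Let $\sigma_{b,j}$ be the $b$th elementary symmetric polynomial in $Y_s,\dots,Y_j$. Since $K=1$, the integer $m=180r$ equals $D/2$. Define

$$\Gamma_j=\sum_{b=0}^m\sigma_{b,j},\qquad W_j=\sum_{b=0}^m4^b\sigma_{b,j}^2,\qquad\zeta=4^{-m}e^{180r}\le\alpha^4 .$$

As a polynomial in the features, $\sigma_{b,j}$ has norm at most $(FG)^b/b!$. By (4), both $\Gamma_j^2$ and $W_j$ have degree at most $D$ and norm at most $R$.

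• **The highest-degree term is small:** Let $w$ be either $q_j$ or $\bar q_j$. Then

$$\sum_aw\le1+v_j,\qquad\sum_awY_j^2\le v_j,\qquad\Big|\sum_awY_j\Big|\le v_j .$$

For the last bound, $\sum_aq_jY_j=\frac12(1-\sum_aq_j-\rho(p_j,q_j))$ has magnitude at most $v_j/2$. By Cauchy–Schwarz, replacing $q_j$ with $\bar q_j$ changes it by at most $\sqrt{\theta\rho(p_j,q_j)}\le v_j/2$.

The recursion $\sigma_{b,j}=\sigma_{b,j-1}+Y_j\sigma_{b-1,j-1}$ therefore yields

$$\sum_aw\,\sigma_{b,j}^2\le(1+2v_j)\sigma_{b,j-1}^2+2v_j\sigma_{b-1,j-1}^2,\qquad\text{so}\qquad\sum_aw\,W_j\le(1+10v_j)W_{j-1}.$$

With $w=\bar q_j$, Lemma 2 gives $\mathbb E_P[e^{-10\tilde V_j}W_j]\le2$. With $w=q_j$, we see that $e^{-10\tilde V_j}W_j/\Lambda_j$ is a $\tilde P$-supermartingale. Consequently,

$$\mathbb E_P[\chi_j\sigma_{m,j}^2]\le2\zeta,\qquad\mathbb E_{\tilde P}[\chi_j\sigma_{m,j}^2/\Lambda_j]\le\zeta.\tag{8}$$

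• **The mean under $P$:** Set $\Psi=\chi_t\Gamma_t^2$. We have

$$\Gamma_j=(1+Y_j)\Gamma_{j-1}-Y_j\sigma_{m,j-1}.\tag{9}$$

Also $\bar{\mathbb E}_j(1+Y_j)^2\le1$ and $\bar{\mathbb E}_jY_j^2\le3$. Thus

$$\bar{\mathbb E}_j[\chi_j\Gamma_j^2]\le(1+1/\ell)\chi_{j-1}\Gamma_{j-1}^2+3(1+\ell)\chi_{j-1}\sigma_{m,j-1}^2 .$$

Lemma 2 and (8) give $\mathbb E_P\Psi\le e\,(2+6\ell(1+\ell)\zeta)\le9$.

• **Accuracy under $\tilde P$:** Dividing (9) by $\sqrt{\Lambda_j}$ and telescoping gives

$$1-\frac{\Gamma_t}{\sqrt{\Lambda_t}}=\sum_{j=s}^t\frac{Y_j\sigma_{m,j-1}}{\sqrt{\Lambda_j}} .$$

By (8) and $\sum_aq_jY_j^2\le3$, the $j$th summand times $\chi_{j-1}$ has second moment at most $3\zeta$ under $\tilde P$. So the probability that $\chi_t=1$ and $\Gamma_t<\sqrt{\Lambda_t}/2$ is at most $12\ell^2\zeta\le\alpha$. Adding $\tilde P(\chi_t=0)$ completes the proof. ∎

## C Proof of Theorem 1

Write $P_x$ for the law of a block started in hidden state $x$, and $P_\nu=\sum_x\nu(x)P_x$. Let $x^*$ be the first state of the target block. Let $\nu$ be the empirical distribution of the first states of the $n_1n_2$ training blocks. By stationarity, the joint law of these blocks does not depend on the random position $i$.

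• **Reduction to independent blocks:** For epoch $j$, let $\Theta_j$ record its first state, the state immediately after it, and the empirical distribution $\nu_j$ of its block-start states. Then $H(\Theta_j)\le2\log M+M\log(n_2+1)$.

Given all the $\Theta_j$, the epochs and the target block are independent. The target has law $P_{x^*}$, and the law of epoch $j$ depends only on $\Theta_j$.

Let $\hat P_j$ be the conditional law of a random block of epoch $j$. Write $x_b$ and $o^{(b)}$ for the first state and the observations of its $b$th block. By data processing,

$$\mathbb E\,\mathrm{KL}(\hat P_j\|P_{\nu_j})\le\frac1{n_2}\sum_bI(o^{(b)};\Theta_j\mid x_b)\le\frac{H(\Theta_j)}{n_2}.$$

For the second inequality, $o^{(b)}$ is independent of the earlier blocks and their first states given $x_b$. Conditioning on those variables can therefore only increase its term, and the chain rule applies.

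Training draws $S=\ell T(T+1)$ samples. Two of them share an epoch with probability at most $S^2/n_1$. By Pinsker's inequality, the actual experiment is within total variation $S^2/n_1+S\sqrt{H(\Theta_j)/n_2}$ of the following *ideal experiment*: given $(\nu,x^*)$, train on independent samples from $P=P_\nu$, and draw an independent target from $P_{x^*}$.

Choose affordable $n_1,n_2$ so that this distance and $M/(n_1n_2)$ are both at most $\alpha/G$. The predictor's loss lies in $[0,\log 2G]$, so passing to the ideal experiment changes its expectation by at most $\alpha$. We work in that experiment from now on.

• **The target state is represented in training:** For every $u>0$,

$$\mathbb P(\nu(x^*)<u)\le Mu+\alpha/G.\tag{10}$$

To see this, fix $x$ and consider the event that block $b$ starts in $x$ while fewer than $un_1n_2$ earlier blocks do. At most $un_1n_2+1$ of these events occur. By stationarity, their probabilities are nonincreasing in $b$. The event for $b=n_1n_2+1$ thus has probability at most $u+1/(n_1n_2)$. Summing over $x$ proves (10).

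• **Reduction to block regret:** Relabel the target block as $(X_{1:\ell},O_{1:\ell})$ and put

$$\mathrm{Reg}=\log\frac{P_{x^*}(O_{1:\ell})}{\prod_iq_i(O_i\mid O_{<i})}.$$

Revealing the first state of the target block can only reduce the Bayes loss. Averaged over $i$, that loss is therefore at least $H(O_{1:\ell}\mid X_1)/\ell$. Normalizing $q_i$ costs at most $\theta$. The risk is thus at most $\mathbb E\,\mathrm{Reg}/\ell+\theta+\alpha$, and it remains to prove $\mathbb E\,\mathrm{Reg}=O(\epsilon\ell)$.

• **Rare events can be discarded:** Write $\mathrm{Reg}=\xi_0+\sum_{i=1}^\ell\xi_i$, where

$$\xi_0=\log\frac{P_{x^*}(O_{1:\ell})}{\prod_i\mathbf B_{X_i,O_i}},\qquad\xi_i=\log\frac{\mathbf B_{X_i,O_i}}{q_i(O_i)}\le\log G .$$

We have $\mathbb Ee^{\xi_0}\le1$. If training succeeds, Lemma 2 applied to a linear polynomial gives $\mathbb E_P[\mathbf B_{y,o_i}/q_i(o_i)]\le2$ for every state $y$. Hence $\mathbb E_{P_{x^*}}e^{\xi_i}\le2M/\nu(x^*)$. Using (10) with $u=e^{-z/2}$, we find

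$$\mathbb P(\xi_i>z)\le3Me^{-z/2}+2\alpha/G .$$

Integrating up to $\log G$ gives $\mathbb E(\xi_i)_+^2=O(\log^2M)$. Therefore $\|\mathrm{Reg}_+\|_2=O(\ell\log M)$. By Cauchy–Schwarz and $\epsilon\ge1/M$,

$$\text{an event of probability }O(M^{-3})\text{ contributes at most }O(\epsilon\ell)\text{ to }\mathbb E\,\mathrm{Reg}.\tag{11}$$

We may consequently assume that training succeeds and that $\nu(x^*)\ge M^{-4}$.

• **Parsing the hidden path:** Cut $X_{1:\ell}$ into consecutive segments. A segment starting at $s$ ends at the first $t<\ell$ for which $\prod_{j=s}^ta_{X_jX_{j+1}}<1/k$. If there is no such $t$, it ends at $\ell$.

Each segment except the last accounts for more than $\log k$ of the sum $-\sum_{j<\ell}\log a_{X_jX_{j+1}}$. This sum has mean at most $h\ell=\log k$. The number $J$ of segments therefore satisfies

$$\mathbb EJ\le2.\tag{12}$$

A segment $z=(s,t,x_{s:t})$ satisfies $\prod_{j=s}^{t-1}a_{x_jx_{j+1}}\ge1/k$, so there are at most $\ell^2Mk$ possible segments. Let $E_z$ be the event that $z$ occurs in the parse. Call $z$ *heavy* if $P_{x^*}(E_z)\ge\alpha M^4$. The probability that the parse contains any other segment is at most $\ell^2M^5k\alpha\le M^{-3}$.

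For heavy $z$, the law of the observations under $P_{x^*}(\cdot\mid E_z)$ is a product component, with $p_j$ equal to row $x_j$ of $\mathbf B$. Indeed, $\nu(x^*)P_{x^*}(E_z)\ge\alpha$, and $E_z$ depends only on the hidden path. Write $\Lambda_z$ for this component's likelihood ratio $\Lambda_t$.

Since $\sum_zP_{x^*}(E_z)\le\ell$, the conclusion of Lemma 3 fails on some heavy segment of the parse with probability $O(\ell^2\alpha)$. The same holds for Lemma 4 when $\epsilon<h$. By (11), we discard all these events.

• **The case $\epsilon\ge h$:** On the remaining event,

$$\mathrm{Reg}=\xi_0+\sum_{z\text{ in the parse}}\log\Lambda_z\le(\xi_0)_++Jr .$$

By (12), the right side has mean at most $1+2r$. In this case $r=O(K\log M)=O(\epsilon\ell)$, as required.

• **The case $\epsilon<h$:** Give a segment the label $\omega=(s,t,x_s)$, and let $E_\omega$ be the event that this label occurs. For segments $z$ with label $\omega$, let $w_z=P_{x^*}(E_z\mid E_\omega)$, and let $p_z$ be the product law of their observations. Define

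$$P^\omega=\sum_zw_zp_z,\qquad Q^\omega=\prod_{j=s}^tq_j(O_j\mid O_{<j}).$$

Whether a segment starts at $s$ is determined by $X_{1:s}$. Its end is then determined by the path from $X_s$ onward. By the Markov property, given $E_\omega$, the segment and its observations are independent of everything before $s$. This has two consequences.

First, given $E_\omega$ and $O_{1:t}$, the posterior probability of $z$ is $w_zp_z(O_{s:t})/P^\omega(O_{s:t})$. Let $\Psi_z$ be the function from Lemma 4. Summing over heavy $z$ with label $\omega$,

$$\mathbb E_{P_{x^*}}\sum_z\mathbf 1_{E_z}\mathbf 1\{\Lambda_z\le4\Psi_z\}\frac{P^\omega(O_{s:t})}{Q^\omega}
=\mathbb E_{P_{x^*}}\mathbf 1_{E_\omega}\sum_zw_z\Lambda_z\mathbf 1\{\Lambda_z\le4\Psi_z\}\le36M^4 .$$

The last step uses $P_{x^*}\le M^4P$ and $\mathbb E_P\Psi_z\le9$. There are at most $M\ell^2\le M^7$ labels. After discarding a further event of probability $O(M^{-3})$, every label in the parse therefore satisfies $P^\omega(O_{s:t})/Q^\omega\le M^{14}$.

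Second, let $\omega_1,\dots,\omega_J$ be the labels in the parse. Reveal each label and then its observations, in order. The chain rule gives

$$P_{x^*}(O_{1:\ell},\omega_{1:J})\le\prod_{j=1}^JP^{\omega_j}(O_{s_j:t_j}).$$

On the remaining event, it follows that

$$\mathrm{Reg}\le-\log P_{x^*}(\omega_{1:J}\mid O_{1:\ell})+14J\log M .$$

Both terms are nonnegative, and the first has mean at most $H(\omega_{1:J})$. Listing each segment's end and first state is a prefix-free code over an alphabet of size $M\ell$, so $H(\omega_{1:J})\le\mathbb EJ\log(M\ell)$. By (12), the right side has mean $O(\log M)=O(\epsilon\ell)$.

• **Finalizing the proof:** In both cases the risk is $O(\epsilon)$. The context length $(n_1n_2+1)\ell$ and the running time are affordable. The rescaling in Appendix A.1 gives Theorem 1. ∎

## D Proofs of Theorems 2 and 3

### D.1 From Prediction to Testing

Both lower bounds use independent periods of a fixed length $\tau$, started at a uniformly random phase. A context of length $2\tau$ determines the phase. In the *null process*, symbols are independent given the phase. Each is uniform on a phase-dependent set, which also supports the planted process. Let $p_0$ be the null forecast.

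Suppose that, on the planted process, the Bayes forecast improves on the expected log loss of $p_0$ by at least $2g$, where $g\le1$. Suppose also that a predictor $\hat p$ has risk at most $g$. Consider the score

$$\log\frac{(1-g/4)\,\hat p(O_{n+1})+(g/4)\,p_0(O_{n+1})}{p_0(O_{n+1})}\in[\log(g/4),\log L].$$

Its mean is at least $g/2$ on the planted process. By Jensen's inequality, its mean is at most zero on the null process. Averaging over $O(g^{-2}\log^2(L/g))$ independent contexts distinguishes the two with probability $0.9$.

### D.2 Proof of Theorem 2

• **The code:** With $\gamma=\min\{h,\epsilon\}$, put

$$\tau=\Big\lfloor\frac{\log M}{20\gamma}\Big\rfloor,\qquad\kappa=\lfloor h\tau/2\rfloor,\qquad\kappa'=\lceil8\epsilon\tau\rceil,\qquad m=\kappa+\kappa' .$$

For small $c$ and large $M$, we have $m<\tau$ and $\Omega(\log M)\le\min\{\kappa,\kappa'\}\le0.4\log M+1$.

The Gilbert–Varshamov bound provides a binary linear code of length $m$, dimension $\kappa'$ and distance at least $t$ whenever $\sum_{j<t}\binom mj<2^\kappa$. Bounding this sum by $(em/t)^t$, we may take

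$$t=\Omega\big(\kappa/\log(em/\kappa)\big)=\Omega(d^*).$$

Indeed, if $\epsilon\ge h$, then $\kappa=\Theta(\log M)$ and $m/\kappa=\Theta(\epsilon/h)$. Otherwise $\kappa=\Theta(h\log M/\epsilon)$ and $m/\kappa=O(1)$. Taking $c$ small ensures $t\ge3$.

Let $\mathcal C$ be the dual code. It has dimension $\kappa$, and the uniform distribution $Q$ on $\mathcal C$ is $(t-1)$-wise uniform.

• **The HMM:** Divide $N$ variables into $m$ nearly equal parts. The alphabet consists of the $2N$ literals and a blank. At the start of each period, toss a fair coin.

- On heads, draw a uniform word of $\mathcal C$. At position $j\le m$, emit a uniform literal from part $j$ whose value under the hidden assignment equals bit $j$ of the word.
- On tails, emit a uniform literal from part $j$ at each position $j\le m$.

The remaining positions emit blanks.

The hidden state stores the phase and the coin. On heads, it also stores either the codeword or the current bit and partial syndrome, whichever needs fewer states. The latter suffices because the law of the next bit depends on earlier bits only through their partial syndrome. The number of states is $O(\tau2^{\min\{\kappa,\kappa'\}})\le M$.

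The choice of literal is emission randomness. The hidden path therefore has entropy $(1+\kappa/2)\log2\le h\tau$ per period, so $H(\mathbf A)\le h$.

The null process always uses the tails rule. The Bayes improvement per period is

$$\mathrm{KL}\big(\tfrac12Q+\tfrac12\mathrm{Unif}\,\big\|\,\mathrm{Unif}\big)\ge(\kappa'/2-1)\log2\ge\kappa'/4\ge2\epsilon\tau .$$

• **The reduction:** Given planted or uniform clauses, retain those whose $j$th variable lies in part $j$ for every $j$. This keeps a constant fraction of them, since $m$ is fixed. Padding with blanks produces exactly the planted or the null periods.

By Appendix D.1 with $g=\epsilon$, a predictor with context length $L^{t/4}$ yields a distinguisher using $O_{M,h,\epsilon}(N^{t/4}\log^2N)$ clauses. This contradicts the assumption. Decreasing $c$ so that $cd^*\le t/4$ proves the theorem. ∎

### D.3 Proof of Theorem 3

(a) Apply Theorem 1 with $\epsilon=h^{1-\delta}$ and $M'=\max\{M,\lceil1/h\rceil\}$. Then

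$$d^*\le1+\frac{\log M'}{\delta\log(1/h)},\qquad\log(L/\epsilon)\le(1+\log L)\log(1/h).$$

The logarithm of the cost is therefore $O(\delta^{-1}\log L\,\log(M/h))$.

(b) For LPN in dimension $m$, put $\tau=\lceil m^{1+2/\delta}\rceil$ and $h=m/\tau$. A period consists of a marker $1$, an example $x\in\{0,1\}^m$, its noisy label, and then zeros. The long run of zeros and the marker determine the phase.

The hidden state stores the phase, the current bit and the partial parity. The label noise is part of the emission. This uses at most $M=4\tau$ states and has $H(\mathbf A)\le h$.

Against uniform labels, the Bayes improvement per period is $\log2-H(\mathrm{Bernoulli}(1/4))>1/8$. Take $g=1/(16\tau)$. For $m\ge16$,

$$h^{1+\delta}\le\frac1{m\tau}\le g .$$

Both $M/h$ and $1/g$ are polynomial in $m$. By Appendix D.1, the proposed predictor would give a polynomial-time distinguisher for LPN. ∎
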